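# THE COMPLEXITY OF COMMON EFFICIENT POINTS IN CONVEX VECTOR OPTIMISATION

Claude

*Autonomous unpublished manuscript*

90C29, 68Q17, 52A35

We fix $r\geqslant2$ and ask how to divide $(r-1)(d+1)+1$ positive definite quadratic criteria on $\mathbb R^d$ into $r$ groups with a common efficient point, the dimension $d$ being part of the input. If $r$ is a power of a prime $p$, solving this problem to an accuracy given in binary is complete for the class $\mathrm{PPA}_p$. For every other $r$, deciding whether a solution exists is NP-hard. Both hardness results hold even if all but $2r-1$ criteria are squared Euclidean distances and the remaining Hessians are arbitrarily close to the identity.

## 1. INTRODUCTION

In convex vector optimisation, efficient points are recognised by means of multipliers. Characterisations which are not confined to weak or proper efficiency are due to Zlobec [24], Boissard [5] and Che–Kim–Kojima–Ryan [8]. One of the two alternatives in [5, Corollary 1] says that the criteria are covered by proper subfamilies, for each of which the point is already efficient (Proposition 1 below). The efficient sets of subfamilies are studied in [14, 17].

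We require the subfamilies to be disjoint, and we ask how hard such a point is to find. Fix $r\geqslant2$. The data are criteria
$$f_i(x)=\tfrac12x^TH_ix-a_i^Tx,\qquad x\in\mathbb R^d,\quad i\in P,\quad |P|=N=(r-1)(d+1)+1,$$
with rational coefficients and positive definite $H_i$. Writing $\operatorname{Eff}(S)$ for the efficient set of the criteria in $S$, we consider the problem
$$(P_r)\quad\begin{cases}\text{find a partition } P=P_1\cup\dots\cup P_r\\ \text{and a point } x\in\operatorname{Eff}(P_1)\cap\dots\cap\operatorname{Eff}(P_r).\end{cases}$$

If every $H_i$ is the identity, the criteria are essentially squared distances and the efficient sets are convex hulls. Tverberg's theorem [21] then gives a solution for every $r$. Finding it is a problem in $\mathrm{PPAD}\cap\mathrm{PLS}$ [18], and for $r=2$ one linear system suffices. For general $H_i$ and prime powers $r$, existence follows from the topological Tverberg theorem [3, 19, 22]. That theorem fails for the other values of $r$ [4, 16].

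We prove the following (Theorem 5).

* If $r$ is a power of the prime $p$, the approximate version of $(P_r)$ is complete for $\mathrm{PPA}_p$, Papadimitriou's class [20] of search problems solvable by counting modulo $p$.
* If $r$ is not a prime power, deciding whether $(P_r)$ has a solution is NP-hard.

Here $d$ varies and the accuracy is written in binary. Our hard instances use exponentially small accuracies.

The closest complexity results concern Borsuk–Ulam and Tucker problems whose input is a circuit [1, 12]. Complete problems without circuits include necklace splitting and ham sandwich cuts for $p=2$ [11], and an algebraic problem of Chevalley–Warning type for all $p$ [13]. In $(P_r)$ the input is only a list of convex quadratics, and every weighted sum problem is a linear system.

Section 2 collects the tools. Section 3 describes the solutions of $(P_r)$ for a class of criteria which simulate circuits. Section 4 derives the hardness results, and Section 5 proves membership in $\mathrm{PPA}_p$.

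## 2. DEFINITIONS AND PROPERTIES

We write $w(S)=\sum_{i\in S}w_i$, and $\Delta(S)$ for the set of probability vectors supported in $S$. The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. All constants and polynomial bounds may depend on $r$.

**DEFINITION 1:** A point $x$ belongs to $\operatorname{Eff}(S)$ if no $y$ satisfies $f_i(y)\leqslant f_i(x)$ for all $i\in S$ with at least one strict inequality.

As in [5], let $\varphi_i(x)$ be the set of $k\ne i$ such that the inequalities $f_l(y)\leqslant f_l(x)$, $l\neq i$, force $f_k(y)=f_k(x)$. The first alternative of [5, Corollary 1] is $P=\bigcup_i\varphi_i(x)$.

**PROPOSITION 1.** *For convex criteria, $\varphi_i(x)$ is the largest $S\subset P\setminus\{i\}$ with $x\in\operatorname{Eff}(S)$.*

PROOF: Every such $S$ lies in $\varphi_i(x)$. By averaging, there is $\hat y$ with $f_l(\hat y)\leqslant f_l(x)$ for all $l\ne i$, strictly for those outside $\varphi_i(x)$. If $y$ dominated $x$ on $\varphi_i(x)$, then $(1-s)\hat y+sy$ would contradict the definition of $\varphi_i(x)$ for small $s>0$. ∎

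For $\lambda\in\Delta(P)$, the unique minimiser of $\sum\lambda_if_i$ is
$$x(\lambda)=\Big(\sum\lambda_iH_i\Big)^{-1}\sum\lambda_ia_i.$$
The next fact is classical.

**PROPOSITION 2.** *For $S\neq\emptyset$, $\operatorname{Eff}(S)=\{x(\lambda):\lambda\in\Delta(S)\}$.*

PROOF: A unique minimiser of a weighted sum is efficient. If $0$ is not in the convex hull of the gradients at $x$, there is a common descent direction. ∎

**DEFINITION 2:** An *$\varepsilon$-agreement* consists of a partition $(P_j)_{j=1}^r$ of $P$, multipliers $\lambda^j\in\Delta(P_j)$ and a point $x$ with $|x-x(\lambda^j)|\leqslant\varepsilon$ for all $j$. The problem $\mathrm{CEP}_r$ (common efficient point) is to find a rational $\varepsilon$-agreement of polynomially bounded size, given the criteria and a rational $\varepsilon>0$.

By Proposition 2, solving $(P_r)$ means finding a $0$-agreement.

**DEFINITION 3:** Let $p$ be prime. An instance of $\mathrm{LONELY}_p$ is an integer $M\not\equiv0\pmod p$, written in binary, and a Boolean circuit computing a map $\sigma$ of $\{1,\dots,M\}$ into itself. A solution is any $v$ with $\sigma(v)=v$ or $\sigma^p(v)\ne v$. The class $\mathrm{PPA}_p$ consists of the NP search problems which reduce to $\mathrm{LONELY}_p$ in polynomial time.

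The non-solutions form orbits of size $p$, so a solution exists. This definition is equivalent to that of [20]; see [13, 15]. In particular $\mathrm{PPA}_2=\mathrm{PPA}$.

**PROPOSITION 3.** *Let a graph on bit strings of a given length carry an antisymmetric flow with values in $\mathbb F_p$. Suppose that neighbour lists and flows are computable in polynomial time. Given one node with nonzero net outflow, finding another reduces to $\mathrm{LONELY}_p$.*

PROOF: Represent the flow from $u$ to $v$ by $\phi(u,v)\in\{0,\dots,p-1\}$. Consider all triples $(u,v,s)$ with $0\leqslant s<p$, and call one *active* if $s<\phi(u,v)$.

For each unordered pair $\{u,v\}$, the number of inactive triples is a multiple of $p$. Split them into sets of size $p$ in lexicographic order. Split the active triples with first entry $u$ in the same way. This leaves a remainder exactly when $u$ is unbalanced. Delete the remainder of the given node and number the surviving triples. Let $\sigma$ rotate each set of size $p$ and fix the other triples. Every solution identifies another unbalanced node. ∎

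**DEFINITION 4:** Put $V=\{1,\dots,2r-1\}$. Let $X$ be the set of tuples $\mu=(\mu^1,\dots,\mu^r)$ in $\Delta(V)$ with pairwise disjoint supports. Let $T$ be the family of subsets of $V$ with one or two elements, and define
$$t_\tau(\mu)=\max_j\mu^j(\tau),\qquad\tau\in T.$$

These functions are max filters in the sense of [7]. The number $t_{\{i\}}$ is the weight of $i$. Two indices $i,k$ of positive weight belong to the same support exactly when $t_{\{i,k\}}=t_{\{i\}}+t_{\{k\}}$. Thus $t(\mu)$ determines $\mu$ up to order. By compactness, every continuous function on $X$ invariant under the symmetric group $\mathfrak S_r$ is a continuous function of $t(\mu)$.

Put $\Gamma=\gcd\{\binom rk:0<k<r\}$. It is classical that $\Gamma=p$ if $r$ is a power of $p$, and $\Gamma=1$ otherwise. The following proof adapts Özaydin's transfer argument [19]; binomial coefficients play a similar part in [2].

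**PROPOSITION 4.** *Let $D=[0,1]^2$, and let $\phi:\partial D\to\mathbb C\setminus\{0\}$ be a loop whose winding number is divisible by $\Gamma$. There is a continuous map $(\Phi,B):t(X)\times D\to\mathbb C\times\mathbb R^V$, equal to $(\phi,0)$ over $\partial D$, such that the equations*
$$\Phi=0,\qquad\langle\mu^1,B\rangle=\dots=\langle\mu^r,B\rangle\tag{1}$$
*hold at no point $(t(\mu),z)$ with $\mu\in X$ and $z\in D$.*

PROOF: The space $X$ is a polyhedral complex of dimension $r-1$ on which $\mathfrak S_r$ acts freely. The representation $W=\{y\in\mathbb R^r:\sum y^j=0\}$ gives a vector bundle $\mathcal W$ over $Q=X/\mathfrak S_r$. Let $e(\mathcal W)$ be its Euler class with twisted integer coefficients.

The group $\mathfrak S_k\times\mathfrak S_{r-k}$ fixes a nonzero vector of $W$. Hence $e(\mathcal W)$ vanishes on a covering of $Q$ of degree $\binom rk$. By transfer, $\binom rk e(\mathcal W)=0$ for $0<k<r$, so $\Gamma e(\mathcal W)=0$.

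The bundle $\mathcal W\oplus\mathbb C$ over $Q\times D$ has rank $r+1$, which is the dimension of its base. The only obstruction to extending the section $(0,\phi)$ from $Q\times\partial D$ without zeros is therefore the relative Euler class. By the product formula, this class is the winding number of $\phi$ times the cross product of $e(\mathcal W)$ with a generator of $H^2(D,\partial D)$. So it vanishes.

We obtain an equivariant map $(y,\Phi):X\times D\to(W\oplus\mathbb C)\setminus\{0\}$ extending $(0,\phi)$. Put $B=\sum_jy^j\mu^j/|\mu^j|^2$. Both $\Phi$ and $B$ are invariant, so they factor continuously through $t(X)\times D$. Since $\langle\mu^j,B\rangle=y^j$, equations (1) would give $(y,\Phi)=0$. ∎

## 3. AGREEMENTS FOR A CLASS OF QUADRATIC CRITERIA

**DEFINITION 5:** Write $[q]=\min(1,\max(0,q))$. A *linear circuit* has inputs $t\in[0,1]^T$, $z\in[0,1]^2$ and gates $u_s=[q_s]$, where $q_s$ is a rational affine function of the inputs and the earlier gates. Its outputs are a pair of gates $h=(h_1,h_2)$ and a vector $b\in\mathbb R^V$ of rational affine functions of the inputs and gates. Evaluation at $(\mu,z)$ means evaluation at $(t(\mu),z)$.

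Fix a linear circuit and rational numbers $\gamma,\delta\in(0,\frac12]$. We build criteria whose agreements solve, up to an error $\gamma$, the equations $h=z$ and $\langle\mu^1,b\rangle=\dots=\langle\mu^r,b\rangle$. The basic device is a block of $r-1$ identical criteria. Some group receives none of them, and this makes the block compute a maximum. Related point configurations occur in [23].

We introduce variables $\xi_1,\dots,\xi_d$. Each $k<d$ has its own block $A_k$ of $r-1$ new indices, and $A_d=\emptyset$. The set $P=V\cup\bigcup_kA_k$ then has exactly $(r-1)(d+1)+1$ elements.

Each variable comes with an expression $y_k(w,\xi)$, linear in $w\in\mathbb R^P$. Each input and gate is represented by an affine function of $\xi$, marked with a hat. Hats extend to affine combinations by substitution. The variables are created in the following order.

1. For each $\tau\in T$, create a variable with $y_k=w(\tau)$, and put $\hat t_\tau=\xi_k$.
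2. For each $m\in\{1,2\}$ and $i\in V$, create a variable with $y_k=w(A_{k(m,i)})$, where $k(m,i)$ is defined in step 4. Let $\hat z_m$ be $1/r$ times the sum of these variables over $i$.
3. For each gate $s$ in turn, each $i\in V$ and each $a\in\{0,\frac12,1\}$, create a variable $\xi_{s,i,a}$ with $y_k=(\hat q_s-a)w_i$. Put $\hat u_s=\frac1r\sum_{i\in V}(\xi_{s,i,0}-\xi_{s,i,1})$.
4. For each $m\in\{1,2\}$ and $i\in V$, create a variable, of index $k(m,i)$, with $y_k=-\hat h_mw_i$.
5. Create a last variable with $y_d=\sum_{i\in V}\hat b_iw_i$.

Write $y_k(w,\xi)+w(A_k)=\sum_{i\in P}w_i\beta_{ik}(\xi)$. Each $\beta_{ik}$ is affine in $\xi_1,\dots,\xi_{k-1}$, and is constant if $i\notin V$. Let $\Lambda\geqslant1$ bound the sum of the absolute values of the coefficients of each $\beta_{ik}$.

For a small rational $\eta>0$, put $R=(2\Lambda/\eta)^d$ and choose positive rationals $\theta,\varepsilon$ with
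$$d\Lambda\theta\leqslant\delta,\qquad d\Lambda\theta^2R\leqslant\eta/4,\qquad2\varepsilon\theta^{-d}\leqslant\eta/4.\tag{2}$$
Put $m_i=1$ for $i\in V$ and $m_i=\eta$ otherwise. With $\xi_k=\theta^{-k}x_k$, the criteria are
$$f_i(x)=\tfrac12|x|^2-\frac1{m_i}\sum_k\theta^kx_k\beta_{ik}(\xi).$$
Their Hessians satisfy
$$H_i=I\quad(i\notin V),\qquad\|H_i-I\|\leqslant\delta\quad(i\in V).\tag{3}$$

For $\lambda\in\Delta(P)$ put $w_i=\lambda_i/m_i$. Then
$$w(V)+\eta\sum_kw(A_k)=1,\tag{4}$$
$$\theta^{-k}\frac{\partial}{\partial x_k}\sum_i\lambda_if_i(x)=\xi_k-y_k(w,\xi)-w(A_k)-\rho_k(w,\xi),\tag{5}$$
where
$$\rho_k(w,\xi)=\sum_{i\in V}w_i\sum_{l>k}\theta^{2(l-k)}\frac{\partial\beta_{il}}{\partial\xi_k}\,\xi_l,\qquad|\rho_k|\leqslant\frac{\eta|\xi|_\infty}{4R},\qquad\rho_d=0.\tag{6}$$

Below, $\approx$ denotes an error of at most $C\eta$, where $C$ depends only on the circuit and $\log C$ is polynomially bounded in its size. We choose $\eta$ so that all these errors are at most $\gamma/8$. The criteria and $\varepsilon$ can then be computed in polynomial time from the circuit, $\gamma$ and $\delta$.

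We first give a necessary condition.

**THEOREM 1.** *For every $\varepsilon$-agreement of these criteria there is $(\mu,z)\in X\times[0,1]^2$ at which*
$$|h-z|_\infty\leqslant\gamma,\qquad|\langle\mu^j-\mu^l,b\rangle|\leqslant\gamma\quad\text{for all }j,l.\tag{7}$$
*From the partition alone one can compute, in polynomial time, a bit for each gate which equals the value of that gate at $(\mu,z)$ whenever this value is $0$ or $1$.*

PROOF: Let $w^j$ correspond to $\lambda^j$. Put $y_k^j=y_k(w^j,\xi)$ and
$$\chi=\max_{j,k}|\xi_k-y_k^j-w^j(A_k)|.$$
Since $w^j(P)\leqslant1/\eta$, we have
$$|\xi_k|\leqslant(\Lambda/\eta)\max(1,|\xi_1|,\dots,|\xi_{k-1}|)+\chi.$$
By induction, $|\xi|_\infty\leqslant R(1+\chi)$. By (3), the gradient of $\sum_i\lambda_i^jf_i$ at $x$ has norm at most $2\varepsilon$. So (2), (5) and (6) give $\chi\leqslant\eta/4+\eta(1+\chi)/4$, and hence $\chi\leqslant\eta$.

For each $k<d$, some group misses $A_k$. Therefore
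$$\big|\xi_k-\max_ly_k^l\big|\leqslant\eta,\qquad\big|w^j(A_k)-(\max_ly_k^l-y_k^j)\big|\leqslant2\eta.\tag{8}$$

For $i\in V$ let $\omega_i=\max_jw_i^j$, and put $\bar c=\frac1r\sum_{i\in V}\omega_i\in[0,1]$. At most one $w_i^j$ is nonzero, so $\max_jqw_i^j=\max(q,0)\,\omega_i$ for every real $q$. Applying (8) to step 3 gives
$$|\hat u_s-\bar c\,[\hat q_s]|\leqslant4\eta.\tag{9}$$
In particular $\hat u_s\in[-4\eta,1+4\eta]$. Steps 4 and 2 now give
$$w^j(A_{k(m,i)})\approx\hat h_mw_i^j,\qquad\hat z_m\approx\bar c\,\hat h_m.$$

Thus all of $\hat t,\hat z,\hat u$ are bounded by $2$. By (8), all $y_k^j$ and $w^j(A_k)$ are bounded in terms of the circuit alone. It follows from (4) that $w^j(V)\approx1$, so $\bar c\approx1$.

Let $\mu^j$ be the normalised restriction of $w^j$ to $V$, and put $z_m=[\hat z_m]$. Then $\hat t\approx t(\mu)$ and $z\approx\hat z\approx\hat h$. Induction over the gates, using (9), gives $\hat u_s\approx u_s$ at $(\mu,z)$. Each gate multiplies the error bound by a number of polynomial bit size, as the convention on $\approx$ allows. Hence $z\approx h$, and step 5 gives $\langle\mu^j,b\rangle\approx\xi_d$ for every $j$. This proves (7).

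Every group meets $V$, and $|V|=2r-1$. So some group $P_j$ contains exactly one element $i$ of $V$, and $w_i^j\approx1$. Let $A$ be the block of $\xi_{s,i,1/2}$.

* If $u_s=0$, then $q_s\leqslant0$, and (8) shows that $P_j$ meets $A$.
* If $u_s=1$, then $q_s\geqslant1$, and (8) shows that each of the other $r-1$ groups meets $A$. So $P_j$ misses $A$.

This gives the required bit. ∎

Next we give a sufficient condition for an exact solution. Let $b^*=(1,\dots,1,\frac12,0,\dots,0)\in\mathbb R^V$, with $\frac12$ in position $r$.

**THEOREM 2.** *Let $\gamma'\geqslant\gamma$, and let the square $|z-z^*|_\infty\leqslant\gamma'$ lie in $[0,1]^2$. Suppose that on this square, for all $\mu\in X$,*
$$|h-z^*|_\infty\leqslant\gamma'/8,\qquad|b-b^*|_\infty\leqslant1/8.$$
*Then the criteria have a $0$-agreement.*

PROOF: We apply Brouwer's theorem on the box of parameters
$$s\in[0,1]^{r-1},\qquad|\alpha_{m,i}|\leqslant\gamma'/4,\qquad c^j\in[1-C_0\eta,1],\qquad|\rho_k^j|\leqslant\eta\quad(k<d),$$
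where $C_0$ is specified below. With $e_i$ the unit vectors of $\mathbb R^V$, put
$$\mu^j=s_je_j+(1-s_j)e_{r+j}\quad(j<r),\qquad\mu^r=e_r,\qquad w^j|_V=c^j\mu^j.$$

Compute the variables in order.

* In steps 1, 3 and 4, put $\xi_k=\max_j(y_k^j+\rho_k^j)$ and $a_k^j=\xi_k-y_k^j-\rho_k^j$.
* In step 2, put $\xi_k=z_m^*t_{\{i\}}(\mu)+\alpha_{m,i}$.
* In step 5, put $\xi_d=y_d^r$.

Afterwards, for each variable of step 2, put
$$\xi_k'=\max_j(a_{k(m,i)}^j+\rho_k^j),\qquad a_k^j=\xi_k'-a_{k(m,i)}^j-\rho_k^j.$$
The continuous map on parameters is
$$s_j\mapsto s_j-y_d^j+y_d^r,\qquad\alpha_{m,i}\mapsto\alpha_{m,i}+\xi_k'-\xi_k,$$
$$c^j\mapsto1-\eta\sum_{k<d}a_k^j,\qquad\rho_k^j\mapsto\rho_k(w^j,\xi).$$

We check that it preserves the box. Estimate (9) holds again, and $|\hat z-z^*|_\infty\leqslant\gamma'/2$. So $\hat t,\hat z,\hat u$ are bounded by $2$ whenever all $c^j\in[0,1]$. Consequently $|\xi|_\infty$ and $\sum_ka_k^j$ have a bound depending only on the circuit. We take this bound as $C_0$, and we may assume $C_0\leqslant1/\eta\leqslant R$. The new $c^j$ and $\rho_k^j$ then lie in the box.

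As in Theorem 1, $\hat h\approx h$ and $\hat b\approx b$ at $(\mu,\hat z)$, and $\xi_k'\approx h_mt_{\{i\}}(\mu)$. So the new $\alpha_{m,i}$ has absolute value at most $\gamma'/8+\gamma/8$. Also $\langle\mu^j-\mu^r,b^*\rangle=s_j-\frac12$, so the new $s_j$ is within $\frac14+\gamma/8$ of $\frac12$.

Take a fixed point. For each $k<d$, the numbers $a_k^j$ are nonnegative and at most $r-1$ of them are positive. Give each group with $a_k^j>0$ its own element of $A_k$, with weight $a_k^j$. Assign the unused indices arbitrarily. Then (4) holds and the right side of (5) vanishes for all $j$ and $k$. ∎

## 4. HARDNESS OF COMMON EFFICIENT POINTS

We treat both cases together.

* If $r$ is a power of $p$, take an instance $(M,\sigma)$ of $\mathrm{LONELY}_p$. By taking fewer than $p$ disjoint copies, we may assume $M\equiv1\pmod p$. Call $v$ *marked* if it is a solution.
* Otherwise, take a Boolean formula and number its assignments $1,\dots,M$. Call $v$ *marked* if it satisfies the formula.

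Put $L=M+1$ and divide $[0,L]^2\subset\mathbb C$ into the closed cells $(v,v')=[v,v+1]\times[v',v'+1]$. The marked cells are the cells $(v,v)$ with $v$ marked.

**PROPOSITION 5.** *There is a continuous map $(\Phi,B):t(X)\times[0,L]^2\to\mathbb C\times\mathbb R^V$, with planar variable $Z$, having the following properties.*

1. *On each cell it is a translate of a member of a finite list of maps. The list depends only on $r$, and the member is computable from the cell in polynomial time.*
2. *$\operatorname{Re}\Phi$ equals $-1$ for $Z_1=0$ and $1$ for $Z_1=L$. The same holds for $\operatorname{Im}\Phi$ and $Z_2$.*
3. *Equations (1) have no solution on an unmarked cell.*
4. *If $Z^*$ is the centre of a marked cell, then $\Phi=Z-Z^*$ and $B=b^*$ for $|Z-Z^*|_\infty\leqslant\frac14$.*

PROOF: On the grid lines, start from
$$\Phi_0(Z)=\min(1,2Z_1-1)+\sqrt{-1}\,\min(1,2Z_2-1).$$
Its winding number is $1$ around the cell $(0,0)$ and $0$ around the others. If $\Gamma=1$, we keep this map.

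If $\Gamma=p$, we modify it by an integer flow between adjacent cells. A route from $(v,v)$ to $(v',v')$ follows row $v$ and then column $v'$. There are two kinds of routes.

* For $1\leqslant v\leqslant M$, send $n_v$ units from $(v-1,v-1)$ to $(v,v)$, where $0\leqslant n_v<p$ and $n_v\equiv M-v+1\pmod p$.
* For each unmarked $v\geqslant1$, send one unit from $(v,v)$ to $(v',v')$, where $v'$ is the least element of the $\sigma$-orbit of $v$.

Row $v$ and column $v$ carry only routes starting or ending at $(v,v)$. So the net flow across each grid edge is bounded in terms of $p$ and is computable in polynomial time.

If a cell receives net flow $n$ across an edge, multiply $\Phi_0$ there by $\exp(2\pi\sqrt{-1}\,ns)$, where $s\in[0,1]$ runs along the edge anticlockwise around that cell. This adds the net inflow of each cell to its winding number. Modulo $p$, the first routes leave winding number $1$ at each $(v,v)$ with $v\geqslant1$, and $0$ elsewhere. The second routes collect the $p$ units of each orbit in one cell.

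In both cases, every unmarked cell now has winding number divisible by $\Gamma$, and only finitely many boundary loops can occur. Put $B=0$ on the grid lines. For each possible loop of an unmarked cell, fix a filling given by Proposition 4. For each possible loop of a marked cell, fix any continuous filling with property 4. The outer boundary was not modified, so property 2 holds. ∎

The next proof uses standard digit extraction and a median of several evaluations; compare [9, 10].

**PROPOSITION 6.** *For fixed $\nu>0$, one can construct in polynomial time the gates of a linear circuit, and affine functions $\tilde\Phi,\tilde B$ of its inputs and gates, which approximate $(\Phi,B)(t,Lz)$ within $\nu$ in every real coordinate on $t(X)\times[0,1]^2$.*

PROOF: Gates can perform Boolean operations. They can also take maxima and minima of bounded quantities, since $\max(u,v)=v+K[(u-v)/K]$ when $|u-v|\leqslant K$.

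Put $Z=Lz$. For each shift $a\in\{0,\dots,4\}$, extract the binary digits of $n_m=\lfloor Z_m+a/5\rfloor$, $m=1,2$, starting with the highest. If $q$ is the current remainder, the digit of weight $2^e$ is computed as $[10(q-2^e)+1]$. This is correct unless the fractional part of $Z_m+a/5$ exceeds $9/10$. Each coordinate spoils at most one shift, so at least three shifts are good.

For a good shift, $Z$ lies in one of the at most four cells around the grid point $n$. Boolean gates determine which of these cells exist and which maps they carry. In the coordinates $(t,Z-n)$, this leaves finitely many possible continuous maps on compact sets, independently of the instance. By the lattice form of the Stone–Weierstrass theorem, each is approximated within $\nu$ by a fixed expression in maxima and minima of rational affine functions.

Evaluate all these expressions and select the correct one. Selection is possible after rescaling, since $[u+\beta-1]=\beta u$ for $u\in[0,1]$ and $\beta\in\{0,1\}$. Finally take the coordinatewise median over the five shifts. ∎

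**THEOREM 3.** *Given the instance above and $\delta\in(0,\frac12]$, one can compute in polynomial time criteria satisfying (3), and $\varepsilon>0$, with two properties.*

1. *The partition of any $\varepsilon$-agreement yields a marked $v$ in polynomial time.*
2. *If a marked $v$ exists, the criteria have a $0$-agreement.*

PROOF: By Proposition 5 and compactness, there is a rational $\nu\in(0,\frac1{32}]$, depending only on $r$, with the following properties. On every unmarked cell,
$$\max\Big(|\Phi|_\infty,\ \max_{j,l}|\langle\mu^j-\mu^l,B\rangle|\Big)>3\nu.\tag{10}$$
Within distance $\nu$ of each side of $[0,L]^2$, the corresponding coordinate of $\Phi$ differs from its value on that side by at most $\frac12$.

Take the circuit of Proposition 6 with outputs $h=[z-\tilde\Phi/L]$, coordinatewise, and $b=\tilde B$. Apply Section 3 with $\gamma=\nu/L$.

Given an $\varepsilon$-agreement, take $(\mu,z)$ from Theorem 1 and put $Z=Lz$. The truncation in $h$ is inactive. For example, if $Z_1-\operatorname{Re}\tilde\Phi<0$, then $h_1=0$ and (7) gives $Z_1\leqslant\nu$. But then $\operatorname{Re}\tilde\Phi<0$, a contradiction. The other three sides are treated in the same way.

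Now (7) gives $|\Phi|_\infty\leqslant2\nu$ and $|\langle\mu^j-\mu^l,B\rangle|\leqslant3\nu$. By (10), $Z$ lies in a marked cell $(v,v)$. For a good shift, Theorem 1 recovers the digits of $n_1\in\{v,v+1\}$ from the partition. Trying all five shifts leaves at most ten candidates for $v$, which we test. This proves the first property.

If $Z^*$ is the centre of a marked cell, Theorem 2 applies with $z^*=Z^*/L$ and $\gamma'=1/(4L)$. Indeed, on that square $|h-z^*|_\infty\leqslant\nu/L\leqslant\gamma'/8$ and $|b-b^*|_\infty\leqslant\nu$. ∎

## 5. CHARACTERISATION OF THE COMPLEXITY

Let $r=p^n$. We index the groups by $G=(\mathbb Z/p)^n$, fix an order on $G$, and put $P=\{1,\dots,N\}$. All chains and cochains have coefficients in $\mathbb F_p$.

Let $e(g_1,\dots,g_r)$ be the sign of $(g_1,\dots,g_r)$ if it is a permutation of $G$, and $0$ otherwise. This is a cocycle on the standard complex, whose simplices are the tuples in $G$. It is invariant under translation modulo $p$.

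The cocycle $e$ counts the preimages of the barycentre under the natural map from the standard complex to the simplex with vertex set $G$. So it represents, up to sign, the Euler class of the reduced regular representation of $G$. This class is not nilpotent [19, 22]: it is a product of nonzero elements of the polynomial algebra generated by the classes of degree one if $p=2$, and by their Bocksteins if $p$ is odd. Hence the cup power
$$E(g_1,\dots,g_N)=\prod_{k=0}^{d}e\big(g_{k(r-1)+1},\dots,g_{(k+1)(r-1)+1}\big)\tag{11}$$
represents a nonzero class of $H^{N-1}(G;\mathbb F_p)$. We need a computable cycle which detects it.

**PROPOSITION 7.** *There is a function $c:G^N\to\mathbb F_p$, invariant under simultaneous translation, with the following properties.*

1. *The sum of $c$ over any one variable is zero.*
2. *Let $S(g_1,\dots,g_m)$ be the sum of $c(g)E(g)$ over all $g$ with that prefix. Then $S(0)\ne0$.*
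3. *The functions $c$ and $S$ are computable in time polynomial in $N$.*

PROOF: Let $\tau_1,\dots,\tau_n$ be the standard generators of $G$ in the group algebra. The tensor product of the periodic resolutions [6] is a free resolution of $\mathbb F_p$, with basis $\langle\alpha\rangle$, $\alpha\in\mathbb N^n$, in degree $\sum\alpha_s$. Its differential is
$$\partial\langle\alpha\rangle=\sum_{s:\alpha_s>0}(-1)^{\alpha_1+\dots+\alpha_{s-1}}D_{s,\alpha_s}\langle\alpha-e_s\rangle.$$
Here $D_{s,k}=\tau_s-1$ for odd $k$, and $D_{s,k}=1+\tau_s+\dots+\tau_s^{p-1}$ for even $k$.

Let $J$ be the join of infinitely many copies of $G$, numbered $1,2,\dots$. Define an equivariant map $\psi$ from this resolution to the chains of $J$. In degree $0$, let $\psi\langle0\rangle$ be the vertex $0$ of the first copy. In degree $m\geqslant1$, let $\psi\langle\alpha\rangle$ be $(-1)^m\psi(\partial\langle\alpha\rangle)$ with the vertex $0$ of copy $m+1$ appended. The boundary formula for a cone shows that $\psi$ is a chain map.

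Forgetting the copy numbers turns $\psi$ into an augmentation-preserving map to the standard resolution. Such a map is a homotopy equivalence. Since the class of $E$ is nonzero, $E(\psi\langle\alpha\rangle)\ne0$ for some $\alpha$ of degree $N-1$.

For any $\alpha$, let $c_\alpha$ be the coefficient function of the sum of all translates of $\psi\langle\alpha\rangle$. Each $D_{s,k}$ has augmentation zero, so this sum is a cycle of $J$. In degree $N-1$, this is property 1. By invariance, the corresponding $S(0)$ equals $E(\psi\langle\alpha\rangle)$.

Finally, $c_0=1$ and
$$c_\alpha(g_1,\dots,g_{m+1})=\sum_{s:\alpha_s>0}(-1)^{m+\alpha_1+\dots+\alpha_{s-1}}D_{s,\alpha_s}(g_m-g_{m+1})\,c_{\alpha-e_s}(g_1,\dots,g_m),$$
where $D(g)$ is the coefficient of $g$ in $D$. At most $N^n$ multi-indices occur. Using this recursion and (11), dynamic programming computes $c_\alpha$ and its prefix sums in polynomial time. A state consists of a multi-index and the last $r$ labels. We try all $\alpha$ of degree $N-1$ and take the first with $S(0)\neq0$. ∎

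The glued cubes and the labelling in the next proof follow the $\mathbb Z_p$-star Tucker lemma of [12]. Proposition 7 allows us to treat all prime powers.

**THEOREM 4.** *If $r$ is a power of $p$, then $\mathrm{CEP}_r\in\mathrm{PPA}_p$.*

PROOF: The map $x(\lambda)$ is computable in polynomial time at rational points. Its norm and Lipschitz constant are at most exponential in a polynomial of the input size, because the same is true of each $\|H_i^{-1}\|$. We use nothing else about it.

Let $K\geqslant2$ be an integer. Take one cube $[0,K]^N$ for each $g\in G^N$, and identify $(w,g)$ with $(w,g')$ when $g$ and $g'$ agree on the support of $w$. Use Kuhn's triangulation, whose simplices are the increasing chains of integer points in a unit cube. Discard the simplices containing the origin. The group $G$ acts freely on the remaining simplices by translating $g$.

*Labels.* At $(w,g)$, let $w^j$ be the restriction of $w$ to $\{i:g_i=j\}$, and let $\lambda^j$ be its normalisation. Put
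$$Y_j=K^{-1}w^j(P)\,(1,x(\lambda^j))\in\mathbb R^{d+1},$$
with $Y_j=0$ if $w^j=0$. Let $U$ be the matrix with columns $Y_j-\frac1r\sum_lY_l$ and rows numbered $0,\dots,d$. On a simplex, each entry varies by at most $C/K$, where $\log C$ is polynomially bounded.

Let $i_0$ be the last index in the support of $w$. If $\max_iw_i<K$, label the vertex $(w,g)$ by $(0,g_{i_0})$. Otherwise label it by the position $(\ell,j)$ of a largest entry of $U$. Break ties by the least $\ell$, and then by the least $j-g_{i_0}$. Thus $\ell$ is invariant and $j$ is equivariant.

Order the vertices of each simplex lexicographically by $(\ell,w(P))$. Evaluating (11) on their labels $j$, in this order, gives an invariant simplicial cocycle. We again call it $E$.

*Outer facets.* Suppose $E\neq0$ on an $(N-1)$-simplex contained in a face $w_i=K$. Along its ordered vertices, $\ell$ increases at most $d$ times. So $\ell$ is constant on the vertices of one of the $d+1$ factors in (11), and these vertices carry every $j\in G$.

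At any one of these vertices, every entry of row $\ell$ is therefore within $2C/K$ of the largest entry of $U$. All rows sum to zero, so every entry of $U$ has absolute value at most $2rC/K$. The numbers $w^j(P)/K$ have mean at least $1/r$. For a suitable $K$ of polynomial bit size, they are all positive and the points $x(\lambda^j)$ are within $\varepsilon$ of each other. This gives a rational $\varepsilon$-agreement.

*The flow.* Take as nodes the $G$-orbits of simplices of dimensions $N$ and $N-1$. Orient each $N$-simplex by $\mathbb R^N$. From the orbit of an $N$-simplex in cube $g$, send $c(g)E(F)$ to the orbit of each facet $F$, taken with its boundary orientation. The nodes of dimension $N$ are balanced because $E$ is a cocycle. There are four kinds of facets.

1. A facet between two remaining simplices of one cube is balanced, since the two orientations are opposite.
2. A facet in $w_i=0$ has one coface for each value of $g_i$. It is balanced by Proposition 7(1).
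3. A facet in $w_i=K$ yields an $\varepsilon$-agreement whenever it is unbalanced.
4. A facet opposite the origin in a discarded simplex is a chain of indicator vectors of sets $I_1\subset\dots\subset I_N$ with $|I_m|=m$. Its labels are $(0,g_{\max I_m})$.

In the last case, $E$ vanishes if two consecutive labels coincide. So only the chain $I_m=\{1,\dots,m\}$ contributes. Its inflow is $\pm c(g)E(g)$, with a sign independent of $g$.

Represent orbits by $g_1=0$, and make these last facets the leaves of the tree of prefixes of $g$. Send $\pm S(u)$, with the same sign, from each prefix $u\neq(0)$ to its parent. Every node of this tree is now balanced except the root $(0)$, which is unbalanced because $S(0)\ne0$.

Any other unbalanced node is of the third kind and yields an $\varepsilon$-agreement. Neighbour lists and flows are computable in polynomial time, so Proposition 3 applies. ∎

Theorems 3 and 4 together give the main result.

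**THEOREM 5.** *Fix $r\geqslant2$, and consider $(r-1)(d+1)+1$ positive definite rational quadratic criteria on $\mathbb R^d$, with $d$ part of the input.*

1. *If $r$ is a power of the prime $p$, then $\mathrm{CEP}_r$ is $\mathrm{PPA}_p$-complete. It is also $\mathrm{PPA}_p$-hard to find just a partition whose groups have an exact common efficient point.*
2. *If $r$ is not a prime power, it is NP-hard to decide whether some partition into $r$ groups has a common efficient point.*

*For every fixed $\delta>0$, the hardness statements hold for instances in which all but $2r-1$ Hessians equal $I$ and the others satisfy $\|H_i-I\|\leqslant\delta$.*

PROOF: For prime powers, membership is Theorem 4. Theorem 3(1) reduces $\mathrm{LONELY}_p$ to both search problems, since a $0$-agreement is an $\varepsilon$-agreement. For other $r$, Theorem 3 shows that the formula is satisfiable exactly when the criteria have a $0$-agreement. The restriction on the Hessians is (3). ∎

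**COROLLARY 1.** *Dividing $d+2$ positive definite quadratic criteria on $\mathbb R^d$ into two groups with a common efficient point, to an accuracy given in binary, is PPA-complete. This remains true when all but three of the Hessians are the identity.*

PROOF: Take $r=2$ in Theorem 5. ∎
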